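# Firing Rate of a Leaky Integrate-and-Fire Neuron for Non-Gaussian Inputs with Short Correlation Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The firing rate of a leaky integrate-and-fire (LIF) neuron is determined to first order in $k=\sqrt{\tau_c/\tau}$, where $\tau_c$ is the input correlation time and $\tau$ the membrane time constant. The input is any diffusively rescaled stationary process with finite moments, rapidly decaying memory and nonzero long-time variance. It need not be Gaussian, Markovian or non-lattice, and its correlations need not be small. For a fixed refractory period, or for reset by subtraction, we prove that the rate is the white-noise rate with displaced boundaries and one skewness term. The remainder is $O(k^{3/2-\delta})$, locally uniformly in the neuron parameters, and the exponent $3/2$ in this bound cannot be raised. To first order, neither synaptic filtering nor the spreading in time of Poisson volleys of same-sign spikes can increase the rate.

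---

Which temporal features of its input does a neuron turn into firing rate? Moreno, de la Rocha, Renart and Parga [1] observed that the covariance of a sum of correlated spike trains has both a Dirac peak and a part of width $\tau_c$. They replaced the spikes by a Gaussian current with exponential correlations and formally derived a $\sqrt{\tau_c}$ correction to Siegert's white-noise rate [2]. They found its coefficient to first order in the correlation magnitude $\alpha$, and otherwise fixed it by interpolation (see also [3]).

Square-root corrections are also known for an Ornstein–Uhlenbeck current, by formal boundary-layer analysis [4,5], and for a two-state current [6]. Finite synaptic weights have been treated for Poisson input, exactly for exponential amplitudes [7] and through an approximate boundary condition for fixed amplitudes [8]. Each of these calculations is tied to one Markov model. General correlation functions have been treated for weak noise [9]. The closest rigorous results are the corrected diffusion approximations for random walks [10], Markov random walks with smooth increments [11], and Euler schemes [12]. They do not cover a leaky neuron that is repeatedly reset while receiving dependent input.

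Here we solve the first-order problem for general inputs with rapidly decaying memory. Under the assumptions below, we prove that: 1) besides its mean, the input acts on the rate through three numbers, its long-time variance $\sigma^2$, its third cumulant $\kappa$ and a threshold shift $\ell$; 2) $\ell$ is determined by the mean square fall of the input charge from its running maximum; 3) filtering the input, or loosening the synchrony of Poisson volleys, can only increase $\ell$; 4) in the model of [1], the $\sqrt{\tau_c}$ term has the sign opposite to that of $\alpha$, for every $\alpha>-1$; and 5) equal synaptic weights can produce a term of order $k^{3/2}$, so there is no general uniform expansion in integer powers of $k$.

**The neuron and its input statistics.** We set $\tau=1$, so that $\tau_c=k^2$. Between spikes,

$$dV(t)=(\mu-V(t))\,dt+k\,dX(t/k^2),\qquad V(0)=H. \tag{1}$$

The process $X$ is the centered input charge on the time scale $\tau_c$, and its law is fixed as $k\to0$. For spike input, the weights are thus proportional to $k$ and the total afferent rate to $k^{-2}$. The neuron fires when $V\ge\Theta$, where $\Theta>H$. We consider two reset rules.

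- **(R)** The potential is held at $H$ for a fixed time $\tau_{ref}>0$. This is the regime $\tau_{ref}\gg\tau_c$ of [1].
- **(S)** Here $\tau_{ref}=0$, and each spike lowers $V$ by $\Theta-H$, repeatedly if necessary. This is the usual reset to $H$ when $X$ has no upward jumps.

The rate $\nu$ denotes either the upper or the lower limit of the expected spike count per unit time. Our estimates hold for both.

Let $X$ be right-continuous with left limits, with $X(0)=0$. Its path in the $j$-th unit cell is $\xi_j(u)=X(j-1+u)-X(j-1)$, $0\le u\le1$, with supremum norm $|\xi_j|$. We assume that $\xi_j=\Xi(\omega_j,\omega_{j-1},\dots)$ for a fixed measurable map $\Xi$ and i.i.d. variables $\omega_j$, and that the following conditions hold.

- **(A1)** $\mathbb E\xi_0(u)=0$ for all $u$, and $|\xi_0|$ has finite moments of every order.
- **(A2)** If $\xi_n'$ is obtained by resampling all $\omega_j$ with $j\le0$, then $\mathbb E|\xi_n-\xi_n'|^p=O(n^{-q})$ for all $p,q\ge1$.
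- **(A3)** The variance $\sigma^2$ in (2) is positive.

Condition (A2) is Wu's physical dependence condition [13], with rapid decay. The class contains the Gaussian current of [1], Poisson trains, Poisson streams of bounded volleys with exponentially distributed jitter, and trains generated by finite irreducible Markov chains. It also contains independent sums of these and their rapidly decaying causal filterings, whenever $\sigma>0$.

Write $X^*(t)=\sup_{[0,t]}X$, and let $D(t)=X^*(t)-X(t)$ be the *drawdown*. The three input parameters are the following limits, whose existence is proved below:

$$\sigma^2=\lim_{n\to\infty}\frac{\mathbb EX(n)^2}{n},\qquad 
\kappa=\lim_{n\to\infty}\frac{\mathbb EX(n)^3}{n},\qquad 
\ell=\lim_{n\to\infty}\frac{\sigma^2n-\mathbb ED(n)^2}{\sigma\sqrt{8n/\pi}}. \tag{2}$$

Here $\sigma$ is the $\sigma_{eff}$ of [1]. For Gaussian white noise $\mathbb ED(n)^2=\sigma^2n$, so $\ell=0$.

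**The analytical solution.** Siegert's mean passage time is $h(\Theta)-h(H)$, where

$$h(v)=\sqrt\pi\int_0^{(v-\mu)/\sigma}e^{x^2}(1+\operatorname{erf}x)\,dx=\int_0^\infty\frac{e^{p(v-\mu)}-1}{p}\,e^{-\sigma^2p^2/4}\,dp. \tag{3}$$

**Theorem 1.** *Under (A1)–(A3) the limits (2) exist, and for every $\delta>0$*

$$\frac1\nu=\tau_{ref}+h(\Theta+k\ell)-h(H+\varepsilon k\ell)-\frac{k\kappa}{18}\big[h'''(\Theta)-h'''(H)\big]+O(k^{3/2-\delta}), \tag{4}$$

*where $\varepsilon=0$ under (R) and $\varepsilon=1$ under (S). The remainder is uniform on compact sets of $(\mu,\Theta,H)$ with $H<\Theta$.*

A general input has no renewal structure, and its overshoot over a distant level need not converge in law. We show instead that a corrected mean overshoot is almost constant after averaging over the level, and that the leak supplies this averaging. We borrow Gordin's martingale decomposition [14], its use for exit problems of dependent walks [15], and the perturbed test function method [16].

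In all proofs we shift voltages so that $\mu=0$ and count time in cells, so that $dV=-k^2V\,dt+k\,dX$. We write $\mathcal F_n=\sigma(\omega_j:j\le n)$ and $x_j=\xi_j(1)$.

*Inputs of finite memory.* Call a centered input *$m$-local* if $|\xi_j|\le m$ and $\xi_j$ depends only on the state $\pi_j=(\omega_{j-m+1},\dots,\omega_j)$. Lemmas 1–4 concern such inputs, with $m$ large. Constants $c,C>0$ are uniform while $\sigma$, $1/\sigma$ and $\kappa$ stay bounded and the neuron parameters stay in a compact set. The exponent in $m^C$ is always absolute. Put

$$\zeta_n=\sum_{j>n}\mathbb E[x_j|\mathcal F_n],\qquad M_n=X(n)+\zeta_n,\qquad d_n=M_n-M_{n-1}.$$

Then $M$ is a martingale from every initial state. Both $\zeta_n$ and $d_n$ are functions of $\pi_n$, with $|\zeta_n|\le m^2$ and $|d_n|\le3m^2$. By finite dependence, the second and third cumulants of $X(n)$ and $M_n-M_0$ differ by amounts bounded in $n$. Hence

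$$\sigma^2=\mathbb Ed_0^2,\qquad \kappa=\mathbb Ed_0^3+3\sum_{j\ge1}\mathbb E[d_0d_j^2]. \tag{5}$$

**Lemma 1.** *From every initial state, $\mathbb P(X^*(n)\le b)\le m^C(1+b)/\sqrt n$ for $b\ge0$ and $n\ge1$.*

*Proof.* Let $\theta$ be the exit time of $S_j=M_j-M_0$ from $[-\sqrt n,\,b+2m^2]$. If $X^*(n)\le b$, then either $\theta>n$ or the exit is at the lower end. The stopped martingale stays in $[-a',b']$, where $a'=\sqrt n+3m^2$ and $b'=b+5m^2$. Its second moment is therefore at most $a'b'$. The process

$$S_j^2-\sigma^2j+\sum_{i>j}\mathbb E[d_i^2-\sigma^2|\mathcal F_j]$$

is a martingale, and the sum is bounded by $9m^5$. Thus $\sigma^2\mathbb E\theta\le a'b'+18m^5$, which bounds $\mathbb P(\theta>n)$. Since $\mathbb ES_\theta=0$, the lower exit has probability at most $b'/\sqrt n$. ∎

*The threshold shift.* For $b\ge0$, define

$$T_b=\min\{n:X^*(n)>b\},\qquad u(b,\pi)=\mathbb E[M_{T_b}-b\mid\pi_0=\pi].$$

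The time $T_b$ is finite by Lemma 1, and $|u|\le3m^2$.

**Lemma 2.** *There is a number $\ell$, with $|\ell|\le3m^2$, such that for every state $\pi$, every integer $r\ge1$ and every smooth $p$ with compact support in $[0,\infty)$,*

$$\Big|\int(u(b,\pi)-\ell)\,p(b)\,db\Big|\le6m^2(8m^2)^r\,\|p^{(r)}\|_1. \tag{6}$$

*For the stationary input and all $n\ge1$,*

$$\mathbb ED(n)^2+2\ell\,\mathbb ED(n)=\sigma^2n+O(m^4). \tag{7}$$

*Proof.* Let $\mathcal H$ be the space of bounded measurable functions $f(b,\pi)$, $b\ge0$, satisfying

$$f(b,\pi_0)=\mathbb E[f(b-x_1,\pi_1)\mid\pi_0]\qquad(b\ge m).$$

A level $b\ge m$ cannot be exceeded in one cell, so $u\in\mathcal H$.

Suppose that $f\in\mathcal H$ is $L$-Lipschitz in $b$. Run the chain $(b-X(n),\pi_n)$ from $(m^2,\pi)$ and from $(m^2,\pi')$, using the same future $\omega_j$. After $m$ steps the states agree and the first coordinates differ by at most $2m^2$. Hence $|f(m^2,\pi)-f(m^2,\pi')|\le2m^2L$.

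Every value of $f$ lies within $m^2L$ of an average of the values $f(m^2,\cdot)$. For $b\le m^2$ this is the Lipschitz bound. For $b>m^2$ it follows by stopping when $b-X(n)\le m^2$. The oscillation of $f$ in both variables therefore satisfies $\operatorname{osc}f\le4m^2L$.

Let $Af(b,\pi)$ be the average of $f(\cdot,\pi)$ over $[b,b+8m^2]$. The operator $A$ preserves $\mathcal H$, and $Af$ has Lipschitz constant at most $\operatorname{osc}f/(8m^2)$. Thus

$$\operatorname{osc}Af\le\tfrac12\operatorname{osc}f\qquad(f\in\mathcal H).$$

The intervals $[\inf A^ju,\sup A^ju]$ are nested and shrink to a point $\ell$. With $\bar u=u-\ell$ we have $\|A^j\bar u\|_\infty\le6m^22^{-j}$. Consequently $\bar u=(1-A)^rw$, where $w=(\sum_{j\ge0}A^j)^r\bar u$ satisfies $\|w\|_\infty\le6m^22^r$. The adjoint $A^*$ preserves support in $[0,\infty)$, commutes with differentiation, and obeys $\|(1-A^*)p\|_1\le4m^2\|p'\|_1$. This proves (6). Taking $r=1$ shows that the integral of $\bar u(\cdot,\pi)$ over any bounded interval is $O(m^4)$.

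For (7), start from the identity

$$(D(n)-\zeta_n)^2=M_n^2-2\int_0^{mn}(M_n-b)\,1_{\{T_b\le n\}}\,db.$$

Optional stopping and the Markov property give

$$\mathbb E[M_n-b;\,T_b\le n]=\ell\,\mathbb P(T_b\le n)+\mathbb E\bar u(b,\pi_0)-\mathbb E[\bar u(b-X(n),\pi_n);\,X^*(n)\le b].$$

The integral over $b$ is $\ell\,\mathbb EX^*(n)+O(m^4)$, and $\mathbb EX^*(n)=\mathbb ED(n)$. Also $\mathbb EM_n^2=\sigma^2n+O(m^4)$. Finally, $\zeta_n$ is centered and independent of $D((n-m)^+)$, which differs from $D(n)$ by $O(m^2)$. Hence $\mathbb E[D(n)\zeta_n]=O(m^4)$. ∎

*Motion below the threshold.* Fix $0<\gamma<1/100$, take $m=\lceil k^{-\gamma}\rceil$, and let $k$ be small. A quantity is *negligible* if it is $O(k^q)$ for every $q$.

In Lemmas 3 and 4 we condition on $\mathcal F_0$ and let $V$ evolve without reset from $V(0)\in[-4m/k,\Theta+k^2]$. Then

$$V(n+1)=e^{-k^2}V(n)+k\hat x_{n+1},\qquad \hat x_j=x_j-k^2\int_0^1e^{-k^2(1-s)}\xi_j(s)\,ds. \tag{8}$$

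In particular, $|V(n)|\le4m/k$, and $V$ moves by $O(km)$ in one cell.

An integer stopping time $T\ge1$ is *admissible* if $V\le\Theta+k^2$ on $[0,T-1]$ and, when $T$ is finite, $\sup_{[T-1,T]}V\ge\Theta-k^2$. Define

$$W_n=V(n)+k\zeta_n,\qquad Z=\frac{W_T-\Theta}{k},\qquad g=h-\frac{k\kappa}{18}h'''.$$

Admissibility gives $|Z|\le Cm^2$.

**Lemma 3.** *For every admissible $T$, the quantity $\mathbb E[T;T>k^{-3}]$ is negligible, and*

$$k^2\mathbb ET=g(\Theta)+kg'(\Theta)\,\mathbb EZ-g(W_0)+O(m^Ck^2). \tag{9}$$

*Proof.* Let $\mathcal L=\frac12\sigma^2\partial_v^2-v\partial_v$. By (3), $\mathcal Lh=1$ and $\mathcal Lh'''=3h'''$. On $v\le\Theta+1$ we have

$$\mathcal Lg+\frac{k\kappa}{6}g'''=1+O(k^2),\qquad |g^{(j)}(v)|\le C_j(1+|v|)^{-j}\quad(j\ge1). \tag{10}$$

Equation (8) gives

$$W_{n+1}-W_n=kd_{n+1}-k^2W_n+k^3a_{n+1}+O\big(m^Ck^4(1+|W_n|)\big),$$

where $a_{n+1}=\zeta_n-\int_0^1\xi_{n+1}$ is a centered function of $\pi_{n+1}$. For $n<T$, Taylor's formula and (10) yield

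$$\begin{aligned}g(W_{n+1})-g(W_n)={}&kg'd_{n+1}+k^2\big(\tfrac12g''d_{n+1}^2-W_ng'\big)\\&+k^3\big(g'a_{n+1}-W_ng''d_{n+1}+\tfrac16g'''d_{n+1}^3\big)+O(m^Ck^4),\end{aligned} \tag{11}$$

with derivatives evaluated at $W_n$. Sum up to a bounded stopping time $T'\le T$. The terms linear in $d_{n+1}$ have mean zero.

Let $q_j$ be any centered function of $\pi_j$ bounded by $m^C$, and put $Q_n=\sum_{j>n}\mathbb E[q_j|\mathcal F_n]$. Then $q_{n+1}+Q_{n+1}-Q_n$ is a martingale difference. For $F\in\{g',g'',g'''\}$, summation by parts gives

$$\begin{aligned}\mathbb E\sum_{n<T'}F(W_n)q_{n+1}&=\mathbb E\sum_{n<T'}[F(W_{n+1})-F(W_n)]Q_{n+1}+O(m^C)\\&=k\,\mathbb E\sum_{n<T'}F'(W_n)d_{n+1}Q_{n+1}+O\big(m^C(1+k^2\mathbb ET')\big).\end{aligned} \tag{12}$$

In particular, (12) is $O(m^C(1+k\mathbb ET'))$. So in the remaining terms of order $k^3$, each function of $\pi_{n+1}$ may be replaced by its mean.

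Apply (12) also with $F=g''$ and $q_j=d_j^2-\sigma^2$. This produces the further term $\frac12k^3g'''d_{n+1}Q_{n+1}$, where $\mathbb E[d_0Q_0]=\sum_{j\ge1}\mathbb E[d_0d_j^2]$. By (5), the averaged terms of order $k^3$ add up to $k^3\kappa g'''/6$. Equation (10) now gives

$$\mathbb Eg(W_{T'})-g(W_0)=k^2\mathbb ET'+O\big(m^Ck^2(1+k^2\mathbb ET')\big).$$

The left side is $O(\log(1/k))$. Letting $T'\uparrow T$ gives $\mathbb ET\le Ck^{-2}\log(1/k)$, and expanding $g(\Theta+kZ)$ gives (9).

Finally, apply the bound on the mean to the largest admissible time and iterate using the Markov property. This gives $\mathbb P(T>j\lceil k^{-5/2}\rceil)\le2^{-j}$. ∎

*Arrival at the threshold.* The next lemma is the main step.

**Lemma 4.** *If $|V(0)-H|\le\sqrt k$, then $\mathbb EZ=\ell+O(m^C\sqrt k)$ for every admissible $T$.*

*Proof. Step 1: a stopping time that leaves some input unobserved.* Call the positive multiples of $2m$ *sites*. Group them into consecutive blocks of $\Lambda=\lceil k^{-2}m^{-25}\rceil$ sites. In each block mark one site uniformly at random, independently of everything else. Let $\bar V(n)$ be the average of $V(n)$ over the variables $\omega_i$ at marked sites.

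Changing $\omega_i$ changes $V(n)$ by at most $Ckm^2e^{-k^2(n-i)}$ for $i\le n$. Summing over marked sites gives $|V(n)-\bar V(n)|\le kB$, where $B=m^{27}$. Let $\rho$ be the first $n$ with $\bar V(n)\ge\Theta-3kB$. Since $\bar V$ moves by $O(km)$ per step,

$$\rho<T,\qquad B\le(\Theta-V(\rho))/k\le4B.$$

Put $P=\lfloor k^{-2}m^{-5}\rfloor$. By Azuma's inequality, $k\sup_{[0,P]}|X|\le m^{-1/4}$ outside a negligible event, and then $V$ stays close to $H$ on $[0,P]$. Together with Lemma 3, this shows that $P\le\rho\le k^{-3}$ outside a negligible event.

Let $\mathcal G_n$ be generated by the marks and all $\omega_j$ with $j\le n$, except those at marked sites $i\le n-m$. Both $\{\rho=n\}$ and $\pi_n$ are $\mathcal G_n$-measurable.

*Step 2: the leak smooths the distance to threshold.* Given $\mathcal G_n$, the variable $V(n)/k$ is a constant plus the independent terms

$$c_i\sum_{j=i}^{i+m-1}e^{k^2(j-i)}\hat x_j,\qquad c_i=e^{-k^2(n-i)},$$

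one for each marked site $i\le n-m$. Let $Y$ be the inner sum minus its value after resampling $\omega_i$. Its law does not depend on $i$, and $|Y|\le3m^2$. Also $\mathbb E[Y|\mathcal F_i]=d_i+O(k^2m^3)$, so $\mathbb EY^2\ge\sigma^2/2$. The function $\psi(\theta)=\mathbb E(1-\cos\theta Y)$ therefore satisfies

$$\psi(\theta)\ge c\theta^2\quad(|\theta|\le m^{-3}),\qquad \psi(\theta-\theta')\le2\psi(\theta)+2\psi(\theta'). \tag{13}$$

The second bound follows from $|\sin(x-y)|\le|\sin x|+|\sin y|$.

Let $\phi_n$ be the characteristic function of $V(n)/k$ given $\mathcal G_n$. Different sites involve disjoint sets of variables $\omega_j$, all with $j>0$. Averaging first over these variables and then over the marks gives

$$\mathbb E|\phi_n(\theta)|^2\le\exp\Big(-\Lambda^{-1}\sum_{\text{sites }i\le n-m}\psi(\theta c_i)\Big).$$

Suppose that $n\ge P$ and $m^{-3}\le|\theta|\le k^{-1}$. Choose a multiple $s$ of $2m$ comparable to $m^{-9}k^{-2}/|\theta|$. Then $m\ll s\ll P$. For each site $i\in[n-P,n-P/2]$, the difference $|\theta(c_{i+s}-c_i)|$ is comparable to $m^{-9}$. By (13),

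$$\psi(\theta c_i)+\psi(\theta c_{i+s})\ge cm^{-18}.$$

There are at least $cP/m$ such sites, so

$$\mathbb E|\phi_n(\theta)|^2\le e^{-cm}. \tag{14}$$

Let $\Upsilon$ be an independent variable with a fixed smooth density supported in $[0,1]$, and set

$$b=(\Theta-V(\rho))/k+\sqrt k\,\Upsilon.$$

On $\{\rho=n\}$, its density $p$ given $\mathcal G_n$ is smooth and supported in $[B,5B]$. In the Fourier integral for $p^{(r)}$, frequencies below $m^{-3}$ contribute at most $m^{-3r-3}$. Those above $k^{-1}$ contribute negligibly, because the density of $\Upsilon$ is smooth. The remaining contribution has negligible mean absolute value by (14).

Apply Markov's inequality and sum over $P\le n\le k^{-3}$. For any fixed $r$, we obtain $\|p\|_\infty\le1$ and $\|p^{(r)}\|_\infty\le m^{-3r}$ outside a negligible event. Taking $r$ large in (6), we conclude that, outside a negligible event,

$$\|p\|_\infty\le1,\qquad \int u(b,\pi_\rho)\,p(b)\,db=\ell+O(k). \tag{15}$$

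*Step 3: the drift during the final approach.* Condition on the marks, on $\Upsilon$ and on all input up to $\rho$. Move the origins of time and of $X$ to $\rho$, and write $\pi=\pi_\rho$. Put $N=\lceil1/k\rceil$ and

$$\eta(t)=(2\sqrt k+m^2kt)\,1_{\{t\le N\}},\qquad X^\pm=\sup_{[0,2N]}(X\pm\eta).$$

Note that $\eta\le2m^2$. On $[0,N]$ we have $|V|\le Cm$, and hence

$$\big|(V(t)-\Theta)/k-(X(t)-b)\big|\le\eta(t)-\sqrt k. \tag{16}$$

Let $T'=T$ if $T\le N$. Otherwise let $T'$ be the first integer $n>N$ with $\sup_{(N,n]}X>b$. By (16) and admissibility, each of the events $\{T'\le2N\}$ and $\{T_b\le2N\}$ contains $\{X^->b\}$ and is contained in $\{X^+>b\}$.

For $n\le N$, the event $T>n$ implies $X^*(n)\le b+2m^2$. Lemma 1 then shows that $\mathbb P(T>N)$, $\mathbb P(T_b>2N)$ and $\mathbb E\eta(T\wedge N)$ are all $O(m^C\sqrt k)$. On $\{T\le N\}$ we have $|Z-(M_T-b)|\le\eta(T)$. Moreover, $Z$, $M_{T'}-b$ and $M_{T_b}-b$ are all $O(m^2)$. Optional stopping therefore gives

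$$\mathbb EZ-u(b,\pi)=\mathbb E\big[(M_{2N}-b)(1_{\{T'\le2N\}}-1_{\{T_b\le2N\}})\big]+O(m^C\sqrt k).$$

The expectation on the right is bounded in absolute value by

$$e(b,\pi)=\mathbb E\big[|M_{2N}-b|;\ X^-\le b<X^+\big].$$

In view of (15), it remains to prove, for every $\pi$, that

$$\int_0^{5B}e(b,\pi)\,db\le m^C\sqrt k. \tag{17}$$

Only the event $\Omega=\{X^*(2N)\le6B\}$ contributes, and $\mathbb P(\Omega)\le m^C\sqrt k$. Let $n^*$ be the last integer in $[0,N]$ with $X(n^*)\ge-3m^2$. On $(n^*,N]$ we have $X+\eta<0<X^+$. Thus $X^+-X^-\le2\eta(n^*)$.

On $\Omega\cap\{n^*\ge n\}$, the input stays below $6B$ until time $n$. Also, from the first integer $n'\in[n,N]$ with $X(n')\ge-3m^2$, it rises by at most $7B$ during the next $N$ cells. Two applications of Lemma 1 give

$$\mathbb P(\Omega,\ n^*\ge n)\le m^C/\sqrt{nN}.$$

Summing gives $\mathbb E[n^*;\Omega]\le m^C$, and therefore $\mathbb E[\eta(n^*);\Omega]\le m^Ck$. By Azuma's inequality, $|M_{2N}|+5B\le m^C\sqrt N$ outside a negligible event. The left side of (17) is thus at most $m^Ck\sqrt N$, as required. ∎

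*General inputs.* We now prove Theorem 1. Replace $\xi_j$ by $\xi_j1_{\{|\xi_j|\le m/2\}}$, average over the $\omega_i$ with $i\le j-m$, and subtract the mean. This defines an $m$-local input $X^{(m)}$. By (A1) and (A2), every moment of $|\xi_j-\xi_j^{(m)}|$ is $O(m^{-q})$ for all $q$.

For $X^{(m)}$, the moments $\mathbb E[x_0x_j]$ and $\mathbb E[x_0x_ix_j]$ vanish once their indices spread over more than $2m$. By comparison, those of $X$ decay faster than any power of the spread. Their sums give the limits $\sigma^2$ and $\kappa$. The parameters $\sigma_m,\kappa_m$ of $X^{(m)}$ differ from these by $O(m^{-q})$ for all $q$.

The series defining $\zeta_n$ converges in every $L^p$ for $X$ as well. Partial sums of stationary ergodic square-integrable martingale differences converge, after diffusive rescaling, to Brownian motion [17]. Doob's inequality supplies uniform integrability, so

$$\mathbb ED(n)=\mathbb EX^*(n)\sim\sigma\sqrt{2n/\pi}.$$

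Put $L_n=(\sigma^2n-\mathbb ED(n)^2)/(2\mathbb ED(n))$, and let $\ell_m$ be the constant of Lemma 2 for $X^{(m)}$. For fixed $q$ and large $n\le m^q$, replacing $X^{(m)}$ by $X$ changes (7) by $o(1)$. Hence

$$|L_n-\ell_m|\le C_qm^4/\sqrt n.$$

Taking $m=\lceil n^{1/16}\rceil$ gives $|L_n-L_{n'}|\le Cn^{-1/4}$ for $n\le n'\le2n$. Thus $L_n$ converges, at rate $n^{-1/4}$, and its limit is the $\ell$ of (2). Taking $n=m^q$ shows that $\ell_m-\ell$ decays faster than any power of $m$.

*Long spike trains.* Return to $m=\lceil k^{-\gamma}\rceil$, so that these parameter differences are negligible. Consider any window of $K=\lceil k^{-12}\rceil$ cells.

No reset leaves the potential below $H$. Therefore

$$-|H|-Ck\sum_{j\le\lceil t\rceil}e^{-k^2(t-j)}|\xi_j|\le V(t)\le\Theta,$$

and every $L^p$ norm of $V(t)$ is $O(1/k)$, uniformly in $t$. Outside a negligible event, $V\ge-m/k$ at the start of the window. The spike count in the window has second moment bounded by a power of $1/k$. This is immediate under (R), and follows by integrating the voltage equation under (S). Negligible events may therefore be ignored in its expectation.

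Start an auxiliary neuron in the same state, with input $X^{(m)}$ and the same reset rule. Let it fire when its potential is at least $\Theta+k^2$, or when the true neuron fires while its own potential is at least $\Theta-k^2$. Its firing cells $n_1<n_2<\cdots$ are admissible times for the successive passages.

Outside a negligible event, $\sum|\xi_j-\xi_j^{(m)}|\le k^3$ over the window. As long as the two spike trains agree, the potentials then differ by less than $k^2$. By the firing rule, the trains agree throughout the window.

Let $Z_i$ be the value of $Z$ for the passage ending at $n_i$. Under (S), the next passage starts from $W_{n_i}=H+kZ_i+O(k^2)$. Under (R), integration resumes at an $\mathcal F_{n_i}$-measurable time $t>n_i+m$, and

$$W_{\lceil t\rceil}=H+k\big(M_{\lceil t\rceil}-X^{(m)}(t)\big)+O(m^Ck^2).$$

The bracket is $O(m^2)$ and has mean zero given $\mathcal F_{n_i}$. Define

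$$\mathcal T=\tau_{ref}+g(\Theta)-g(H)+k\ell\,[g'(\Theta)-\varepsilon g'(H)],$$

$$\Gamma_i=k^2(n_{i+1}-n_i)-\mathcal T+\varepsilon kg'(H)(Z_i-Z_{i+1}).$$

For either rule, Lemmas 3 and 4 give $\mathbb E[\Gamma_i|\mathcal F_{n_i}]=O(m^Ck^{3/2})$.

By Lemma 3, truncating $\Gamma_i$ at $2/k$ has negligible effect, and the first spike falls within $2k^{-3}$ cells outside a negligible event. The terms containing $Z_i$ telescope. Azuma's inequality now shows that, outside a negligible event,

$$k^2(n_{I+1}-n_1)=I\big(\mathcal T+O(m^Ck^{3/2})\big)+O(k^{-7})\qquad\text{for all }I\le k^{-11}.$$

The expected count in every window is consequently $k^2K(1/\mathcal T+O(m^Ck^{3/2}))$. The explicit part of (4) equals $\mathcal T+O(k^2)$. Choosing $\gamma$ small enough proves Theorem 1. ∎

**Results on synchrony and comparison with earlier formulas.** Since $h'(\Theta)>h'(H)>0$, a larger $\ell$ means a lower first-order rate under either reset rule. The drawdown formula (2) lets us compare shifts without computing them.

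**Theorem 2.** *Let $X$ and $\tilde X$ satisfy (A1)–(A3). In each case below they have the same $\sigma$ and $\kappa$, and $\tilde\ell\ge\ell$. Consequently $\tilde\nu\le\nu+O(k^{3/2-\delta})$.*

*(a) Filtering. The input $X$ has stationary increments, and $\tilde X(t)=\int[X(t-s)-X(-s)]\,\mathcal K(ds)$, where $\mathcal K$ is a probability measure on $[0,\infty)$ with all moments finite.*

*(b) Count variance. Both inputs are Gaussian with the same $\sigma$, and every increment of $\tilde X$ has variance at most that of the corresponding increment of $X$.*

*(c) Loss of synchrony. The input $X$ is the sum of a background and an independent centered Poisson stream of i.i.d. volleys. Volley sizes and weights are bounded, and the weights within each volley have one sign. The input $\tilde X$ is obtained by lengthening gaps between successive spikes within volleys, in an i.i.d. manner across volleys.*

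In particular, among volleys with given weights, perfect synchrony maximizes the first-order rate.

*Proof.* In (a), $\tilde X(n)-X(n)=U_n-U_0$ for a stationary sequence $U_n$ with rapidly decaying dependence. The second and third cumulants therefore change by bounded amounts. In (b), both third cumulants vanish. In (c), the volleys contribute to $\sigma^2$ and $\kappa$ only through their rate and total weights.

It remains to show that $\mathbb Ef(\tilde X)\le\mathbb Ef(X)$ for each $n$, where

$$f(x)=\Big(\sup_{[0,n]}x-x(n)\Big)^2.$$

This functional is convex and unchanged by adding a constant to $x$. It is also submodular:

$$f(x\vee y)+f(x\wedge y)\le f(x)+f(y). \tag{18}$$

Indeed, let $a,a'$ be the suprema of $x,y$ and $b,b'$ their final values. The left side is at most $(a\vee a'-b\vee b')^2+(a\wedge a'-b\wedge b')^2$. By rearrangement, this is at most $(a-b)^2+(a'-b')^2$.

Part (a) follows from Jensen's inequality and stationarity.

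For (b) we use the interpolation behind the Sudakov–Fernique inequality [18]. Restrict $f$ to a finite grid containing $n$, and mollify it. Its Hessian has zero row sums and, by (18), nonpositive off-diagonal entries. Let $v_{ij}\ge\tilde v_{ij}$ be the increment variances, and take the two processes independent. Gaussian integration by parts gives

$$\frac d{d\theta}\mathbb Ef\big(\sqrt\theta X+\sqrt{1-\theta}\,\tilde X\big)=-\frac14\sum_{i\ne j}(v_{ij}-\tilde v_{ij})\,\mathbb E\,\partial_i\partial_jf\ge0.$$

Remove the mollification and refine the grid.

For (c), let $X_\theta$ use the lengthened version of each volley with probability $\theta$. For weights $J_i$ and ordered times $s=(s_i)$, define

$$y_s=\sum_iJ_i1_{[s_i,\infty)},\qquad G(s)=\int_{\mathbb R}\mathbb E[f(X_\theta+y_{s+t})-f(X_\theta)]\,dt.$$

Only finitely many volleys have a spike in $[0,n]$. The derivative of a Poisson expectation is the expected effect of adding one point, integrated against the derivative of the intensity [19]. Thus $\frac d{d\theta}\mathbb Ef(X_\theta)$ is the volley rate times the mean of $G(\tilde s)-G(s)$.

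For fixed weights, $G$ is translation invariant. It is also bounded, since its integrand is bounded and vanishes unless a spike falls in $[0,n]$. Let $\mathbf e$ delay all spikes after one chosen gap by $a\ge0$. The vectors $s+a$ and $s+2\mathbf e$ have coordinatewise minimum $s+\mathbf e$ and maximum $s+\mathbf e+a$. Because the weights have one sign, the staircases of the latter pair are the pointwise maximum and minimum of those of the former pair. Equation (18) gives

$$2G(s+\mathbf e)\le G(s)+G(s+2\mathbf e).$$

This passage from submodularity to convexity is familiar in discrete convex analysis [20]. The sequence $G(s+j\mathbf e)$, $j\ge0$, is convex and bounded, hence nonincreasing. Lengthening one gap at a time gives $G(\tilde s)\le G(s)$. ∎

We next apply these results to the current of [1], whose covariance is $\sigma_w^2[\delta(t)+\frac{\alpha}{2\tau_c}e^{-|t|/\tau_c}]$. Here $\sigma^2=(1+\alpha)\sigma_w^2$, and $\nu_{eff}^{-1}=\tau_{ref}+h(\Theta)-h(H)$.

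**Corollary.** *For this Gaussian current and every fixed $\alpha>-1$,*

$$\nu=\nu_{eff}-k\sigma\lambda(r)\,\nu_{eff}^2\,[h'(\Theta)-\varepsilon h'(H)]+O(k^{3/2-\delta}),\qquad r=1-(1+\alpha)^{-1/2}. \tag{19}$$

*The function $\lambda$ does not depend on the neuron. It is concave and nondecreasing, and $\lambda(r)$ has the same strict sign as $\alpha$.*

*Proof.* Let $\mathcal B$ be Brownian motion and $U(t)=\int_{-\infty}^te^{s-t}d\mathcal B(s)$. The single-noise representation of [1] can be written

$$X_r(t)=\sigma[\mathcal B(t)-r(U(t)-U(0))].$$

For $r\le1$, define $\lambda(r)=\ell(X_r)/\sigma$. Theorem 1 gives (19). The increment variance is $\sigma^2[t-(2r-r^2)(1-e^{-t})]$, so $\lambda$ is nondecreasing by Theorem 2(b). It is concave because $X_r$ is affine in $r$ and $f$ is convex. Since $\lambda(0)=0$, the signs follow once $\lambda(1)>0$.

Consider the linearly interpolated standard Gaussian walk. Its increments of length $t$ have variance at least $t^2/2$ for $t\le1$, and at least $t-1/2$ for $t\ge1$. These bounds are at least $t-1+e^{-t}$. By Theorem 2(b), $\lambda(1)$ is at least the shift of this walk. For the walk, time reversal and Spitzer's identity [21] give

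$$\mathbb ED(n)^2=\frac n2+\frac1{2\pi}\sum_{i,j\ge1,\ i+j\le n}(ij)^{-1/2}.$$

Each summand is at most the integral of $(xy)^{-1/2}$ over $[i-1,i]\times[j-1,j]$. The terms with $i=1$ are at most half of that integral. The sum is therefore at most $\pi n-c\sqrt n$, and the shift is positive. ∎

The small-$\alpha$ formula of [1] has the form (19) with $\varepsilon=0$ and $\lambda\approx\alpha/\sqrt2$. Equation (19) shows that the sign found there persists for every $\alpha>-1$. Without a refractory period the reset is displaced too, as found formally for filtered noise in [5].

The interpolation in [1] continues with a term proportional to $\tau_c=k^2$. For actual spikes, a larger term can intervene.

**Theorem 3.** *Let $X$ be the difference of two independent Poisson processes of rate $1/2$. Take $\mu=H=0$ and rule (R). Then $\sigma=1$, $\kappa=0$ and $\ell=1/2$. For all small $k$, there is a $\Theta\in[1,2]$ at which the remainder in (4) is at most $-ck^{3/2}$.*

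*Proof.* The process $D(t)^2+X^*(t)-t$ is a martingale, which gives $\ell=1/2$. The generator of $V$ applied to $h$ is $k^2(1+O(k^2))$ below threshold. Let $k\,z(\Theta)$ be the overshoot at the first spike. The intervals are i.i.d., so Dynkin's formula gives

$$1/\nu=\tau_{ref}+h(\Theta)-h(0)+kh'(\Theta)\,\mathbb Ez(\Theta)+O(k^2).$$

It suffices to prove that $\int_1^2(\mathbb Ez(\Theta)-\frac12)\,d\Theta\le-c\sqrt k$.

Run $V$ without reset. Above zero it rises only by jumps. Write its successive record values from level $1$ onward as $v_1<v_2<\cdots$, with $v_{i+1}-v_i=k\Delta_i$ and $0<\Delta_i\le1$. Integration between records gives

$$\int_1^2\Big(z(\Theta)-\frac12\Big)d\Theta\le k-\frac k2\sum_{i\le1/(2k)}\Delta_i(1-\Delta_i).$$

Restart $X$ at the time of record $v_i$. By the reflection principle, its first visit to $1$ falls in $[1/(8k),1/(4k)]$ with probability at least $c\sqrt k$. The probability of falling below $-1/(4k)$ by time $1/(4k)$ is negligible.

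On the remaining event, $V$ stays in $[1/2,v_i]$ until this visit, which produces the next record. Then $\Delta_i=1-k\int V\,dt\in[1/2,15/16]$. Hence $\mathbb E[\Delta_i(1-\Delta_i)]\ge c\sqrt k$, and the claim follows. ∎

This input has the same correlation function and third cumulant as Gaussian white noise, yet a different shift. These statistics alone therefore do not determine the first-order rate. The term in $\kappa$ is a separate effect, which is absent when only the boundary condition of the Fokker–Planck equation is corrected, as in [8].

These results are asymptotic for a fixed input shape, and the comparisons concern the first-order rate. They do not cover $\tau_c$ comparable to $\tau$, power-law memory, conductance-based input, or a reset that discards an overshoot without a refractory period.

---

**References**

[1] R. Moreno, J. de la Rocha, A. Renart and N. Parga, Phys. Rev. Lett. **89**, 288101 (2002).

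[2] A. J. F. Siegert, Phys. Rev. **81**, 617 (1951).

[3] R. Moreno-Bote, A. Renart and N. Parga, Neural Comput. **20**, 1651 (2008).

[4] C. R. Doering, P. S. Hagan and P. Rosenau, Phys. Rev. A **36**, 985 (1987); M. M. Kłosek and P. S. Hagan, J. Math. Phys. **39**, 931 (1998).

[5] N. Brunel and S. Sergi, J. Theor. Biol. **195**, 87 (1998); N. Fourcaud and N. Brunel, Neural Comput. **14**, 2057 (2002); J. Schuecker, M. Diesmann and M. Helias, arXiv:1410.8799.

[6] F. Droste and B. Lindner, Biol. Cybern. **108**, 825 (2014).

[7] M. J. E. Richardson and R. Swarbrick, Phys. Rev. Lett. **105**, 178102 (2010).

[8] M. Helias, M. Deger, S. Rotter and M. Diesmann, arXiv:0908.1960.

[9] T. Schwalger, F. Droste and B. Lindner, J. Comput. Neurosci. **39**, 29 (2015).

[10] D. Siegmund, Adv. Appl. Probab. **11**, 701 (1979).

[11] C.-D. Fuh, Ann. Appl. Probab. **14**, 1202 (2004).

[12] E. Gobet and S. Menozzi, Stochastic Process. Appl. **120**, 130 (2010).

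[13] W. B. Wu, Proc. Natl. Acad. Sci. USA **102**, 14150 (2005).

[14] M. I. Gordin, Soviet Math. Dokl. **10**, 1174 (1969).

[15] I. Grama, R. Lauvergnat and É. Le Page, Ann. Probab. **46**, 1807 (2018).

[16] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes* (MIT Press, 1984).

[17] P. Billingsley, *Convergence of Probability Measures* (Wiley, 1968), Theorem 23.1.

[18] S. Chatterjee, arXiv:math/0510424.

[19] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Chapter 19.

[20] K. Murota, *Discrete Convex Analysis* (SIAM, 2003).

[21] F. Spitzer, Trans. Amer. Math. Soc. **82**, 323 (1956).
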